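\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ct}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dc}{{}^{c}D_{t_0+}^{\alpha}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Third Weierstrass--Erdmann Condition and Existence without Convexity for Fractional Calculus of Variations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
We study fixed-endpoint variational problems whose integrand $L(t,x,y)$ is not convex in the Caputo derivative $y$ of order $0<\alpha<1$. At each corner of a strong local minimizer, the scalar product $\kappa$ of the jump of $L_x$ and the jump of the derivative is shown to be nonpositive. The number $\kappa$ can be computed from the double tangents of $L$, and its sign governs both regularity and existence.

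Consider a two-phase integrand with $\kappa\ne0$, and a functional that is a Riemann--Liouville integral of order $\alpha$. We prove that every strong local minimizer with a bounded derivative has a piecewise continuous derivative, and we identify its corners. Under power growth conditions, the problem is solvable on every subinterval and for all boundary values if and only if $\kappa<0$ on all double tangents. These statements fail for $\alpha=1$. As an example, an arbitrarily small term that is classically a null Lagrangian makes the fractional Bolza problem solvable.
\end{abstract}

\section{Introduction}\label{sec1}

Curves with corners entered the calculus of variations through the work of Weierstrass in 1865 and Erdmann in 1877. A minimizer can break only where the integrand fails to be strictly convex in the derivative. Nonconvexity also threatens existence. Bolza's functional $\int_0^1[(\dot x^2-1)^2+x^2]\,dt$ with zero boundary values has no minimizer, and examples of this kind led Young to generalized curves \cite{Young}. Classical existence theorems without convexity need additional structure, such as concavity in the state \cite{CC}. For optimality conditions along classical broken extremals, see \cite{MO,Osm,AM}.

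The fractional calculus of variations began with Riewe \cite{Riewe} and Agrawal \cite{Agrawal}. In the formulation of \cite{Ferreira,BF}, its simplest problem is
\[
J(x)=\int_{t_0}^{t_1}(t_1-t)^{\beta-1}L\bigl(t,x(t),(\Dc x)(t)\bigr)\,dt\to\min,\qquad x(t_0)=x_0,\quad x(t_1)=x_1. \tag{P}
\]
A maximum principle for problems of this type is proved in \cite{BB}, and the Legendre condition in \cite{BF}. Yusubov, Yusubov and Mahmudov \cite{YYM} pose (P) in the class $PC^\alpha$ of functions with a piecewise continuous Caputo derivative. They show that the Weierstrass condition and both Weierstrass--Erdmann conditions keep their classical form.

This raises a question about the class $PC^\alpha$ itself. \emph{When does a nonconvex fractional problem actually have a solution with finitely many corners?} The existence theorems of \cite{BOT,FS} assume convexity in the derivative, and \cite{KS} shows that (quasi)convexity characterizes lower semicontinuity for Riesz fractional gradients. Existence without convexity is obtained in \cite{Pedregal}, but for double integral functionals, which do not include (P). We know of no earlier answer to the question.

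The answer depends on one number. Suppose that a supporting hyperplane touches the graph of $L(t,x,\cdot)$ at two points $y_-\ne y_+$, and put
\begin{equation}\label{kappa}
\kappa=\ip{L_x(t,x,y_+)-L_x(t,x,y_-)}{y_+-y_-}.
\end{equation}
We call $L$ two-phase if there are never more than two points of contact and each contact is nondegenerate. For $0<\alpha<1$ and $x\in\R^n$ we prove the following.
\begin{enumerate}
\item[1)] At every corner of a strong local minimizer, $\kappa\le0$ (Theorem \ref{third}).
\item[2)] Let $\beta=\alpha$, and let $L$ be two-phase with $\kappa\neq0$. Then every strong local minimizer with a bounded measurable derivative belongs to $PC^\alpha$. It breaks exactly when it meets a double tangent with $\kappa<0$. Away from $t_1$ this holds for all $\beta>0$ (Theorem \ref{regularity}).
\item[3)] Let $\beta\le\alpha$, and let $L$ have power growth. If $\kappa<0$ on all double tangents, then a minimizer with a bounded derivative exists, whatever the number of phases (Theorem \ref{existence}).
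\item[4)] Under the assumptions of 2) and power growth, negativity of $\kappa$ is necessary and sufficient for solvability in $PC^\alpha$ on all subintervals with all boundary values (Theorem \ref{criterion}).
\end{enumerate}

Several steps have antecedents. Our local model problems are one-dimensional forms of two free boundary problems for the fractional Laplacian. The case $\kappa>0$ corresponds to the two-phase obstacle problem, for which Allen, Lindgren and Petrosyan \cite{ALP} proved separation of the phases. The case $\kappa<0$ corresponds to the unstable obstacle problem. There Allen and Smit Vega Garcia \cite{AS} showed that the zero set is null, that the phases do not separate, and that one-dimensional blow-ups have a single free boundary point. Those theorems do not apply directly to (P), which has a nonlinear one-sided operator, a terminal constraint and two endpoints, so we give independent proofs. Excluding relaxed states by concavity at small scales is an idea used for elliptic control problems in \cite{MNP}. Second-order conditions for a degenerate fractional maximum principle appear in \cite{YM}.

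Section \ref{sec2} fixes the notation, and Section \ref{sec3} contains the basic lemmas. The new corner condition is proved in Section \ref{sec4}, finiteness of the set of corners in Section \ref{sec5}, and the existence theorems in Section \ref{sec6}.

\section{Notations and preliminaries}\label{sec2}

Throughout, $0<\alpha<1$ and $\beta>0$, and we fix $0<\gamma<\min\{\alpha,1-\alpha\}$. We assume that $L\in C^2([t_0,t_1]\times\R^n\times\R^n)$ and that $L(t,x,y)/|y|\to\infty$ as $|y|\to\infty$, locally uniformly in $(t,x)$. The letter $C$ denotes various positive constants. Put
\[
w(t)=(t_1-t)^{\beta-1},\qquad g(t)=\frac{t^{\alpha-1}}{\Gamma(\alpha)}\ \ (t>0),\qquad g(t)=0\ \ (t\le0),\qquad K(t)=g(t)+g(-t).
\]
The Riemann--Liouville integrals of order $\alpha$ are
\[
(I_+f)(t)=\int_{t_0}^{t_1}g(t-s)f(s)\,ds,\qquad (I_-f)(t)=\int_{t_0}^{t_1}g(s-t)f(s)\,ds .
\]
They are adjoint to each other, and they are compact on $L^p$ and from $L^\infty$ to the continuous functions \cite{SKM}. If $x=x_0+I_+u$ with $u\in L^\infty$, then $\Dc x=u$ a.e. The function $x$ belongs to $PC^\alpha$ if $u$ is continuous on $[t_0,t_1]$ apart from finitely many interior jumps, called the corners of $x$.

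Direct integration and scaling give
\begin{gather}
\int_\R[g(s+r)-g(s)]\,ds=0,\qquad \int_\R|g(s+r)-g(s)|\,|s|^{\gamma'}ds\le C|r|^{\alpha+\gamma'}\quad(\gamma'=0,\gamma),\label{kernel}\\
(I_-w)(t)=\frac{\Gamma(\beta)}{\Gamma(\alpha+\beta)}(t_1-t)^\alpha w(t).\label{weight}
\end{gather}
The first identity in (\ref{kernel}) is false for $\alpha=1$. We also use the inversion formula for Riesz potentials \cite{SKM}: if $f\in C_c^\infty(\R)$ and $U=K*f$, then
\begin{equation}\label{inversion}
f(t)=c_\alpha\int_\R\frac{U(t)-U(s)}{|t-s|^{1+\alpha}}\,ds,\qquad c_\alpha>0 .
\end{equation}

\begin{definition}
The \emph{contact set} $\Ct(t,x,q)$ is the set of global minimum points of $y\mapsto L(t,x,y)-\ip qy$. Two distinct points of one contact set form a \emph{Maxwell pair}, and (\ref{kappa}) is its \emph{index}. The integrand is \emph{two-phase} if every contact set has at most two points and $L_{yy}$ is positive definite at each of them.
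\end{definition}

The index does not depend on the order of the pair. By superlinearity, contact sets are nonempty and compact, and they depend upper semicontinuously on $(t,x,q)$.

\begin{definition}
A \emph{generalized curve} is a measurable family $\nu=(\nu_t)$ of probability measures supported in one ball of $\R^n$. We associate with it
\[
u(t)=\int y\,d\nu_t(y),\qquad x=x_0+I_+u,\qquad J(\nu)=\int_{t_0}^{t_1}w(t)\int L(t,x(t),y)\,d\nu_t(y)\,dt .
\]
It is \emph{admissible} if $x(t_1)=x_1$. It is \emph{ordinary}, and is identified with $x$, if $\nu_t=\delta_{u(t)}$ a.e. An admissible $\nu$ is a \emph{strong local minimizer} if, for some $\eps_0>0$, we have $J(\tilde x)\ge J(\nu)$ for all admissible $\tilde x\in PC^\alpha$ with $\|\tilde x-x\|_C<\eps_0$.
\end{definition}

For $x\in PC^\alpha$ this is the definition of \cite{YYM}. The inequality extends to all admissible generalized curves $\tilde\nu$ with $\|\tilde x-x\|_C<\eps_0$. Indeed, by the density theorem for relaxed controls \cite{Warga}, there are uniformly bounded step functions $u_j$ such that $\int\Psi(t,u_j(t))\,dt\to\iint\Psi\,d\tilde\nu_t\,dt$ for every integrably bounded Carath\'eodory function $\Psi$. Then $x_0+I_+u_j\to\tilde x$ uniformly. Adding constant vectors that tend to zero to $u_j$ restores the terminal condition, and the values of $J$ converge to $J(\tilde\nu)$.

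\section{Fundamental lemmas}\label{sec3}

In Sections \ref{sec3}--\ref{sec5}, $\nu$ is a strong local minimizer. Put
\[
m(t)=\int L_x(t,x(t),y)\,d\nu_t,\qquad q(t)=\int L_y(t,x(t),y)\,d\nu_t,\qquad G(t,y)=L(t,x(t),y)-\ip{q(t)}y,
\]
and $\Ct(t)=\Ct(t,x(t),q(t))$. We extend $u$ and $m$ by zero outside $[t_0,t_1]$. The first lemma contains the Euler--Lagrange and Weierstrass conditions (cf.\ \cite{BB,YYM}), which we need for generalized curves.

\begin{lemma}\label{EL}
There is $\mu\in\R^n$ such that, for a.e.\ $t$,
\begin{equation}\label{q}
q(t)=\frac{\mu}{\Gamma(\alpha)}(t_1-t)^{\alpha-\beta}-\frac{I_-(wm)(t)}{w(t)},\qquad \operatorname{supp}\nu_t\subset\Ct(t).
\end{equation}
The function $q$ has a representative continuous on $[t_0,t_1]$, and $q(t_1)=0$ if $\beta\ne\alpha$.
\end{lemma}

\begin{proof}
Take $y\in\R^n$ and a measurable set $E$. Put $\pi_t=\one_E(t)(\delta_y-\nu_t)$ and $\bar\pi=\one_E(y-u)$, and let $v\in L^\infty$ satisfy $\int g(t_1-t)(\bar\pi+v)\,dt=0$. The translates of $\nu_t+\eps\pi_t$ by $\eps v(t)$, $0\le\eps\le1$, form an admissible curve. Differentiating $J$ at $\eps=0$ gives
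\[
\int w\Bigl[\int L\,d\pi_t+\ip qv\Bigr]dt+\int\ip{I_-(wm)}{\bar\pi+v}\,dt\ge0 .
\]
With $E=\emptyset$ this yields $wq+I_-(wm)=\mu g(t_1-t)$, which is the formula for $q$. The inequality then becomes $\int_Ew\,[G(t,y)-\int G\,d\nu_t]\,dt\ge0$. Letting $y$ run over a countable dense set proves the inclusion.

The last term in the formula for $q$ is continuous on $[t_0,t_1)$, and it is $O((t_1-t)^\alpha)$ by (\ref{weight}). Since $q$ is bounded, $\mu=0$ if $\beta>\alpha$. The remaining assertions follow.
\end{proof}

\begin{lemma}\label{increment}
Let $\tilde\nu$ be a generalized curve, not necessarily admissible. Put $\pi=\tilde\nu-\nu$, $v=\int y\,d\pi_t$ and $h=I_+v$. If $\|h\|_C<\eps_0/2$, then
\begin{equation}\label{incr}
\int w\int G\,d\pi_t\,dt+\int w\Bigl\langle\int L_x\,d\pi_t,h\Bigr\rangle dt\ge-C\Bigl(\int w|h|^2dt+|h(t_1)|^2+|h(t_1)|\int w\|\pi_t\|\,dt\Bigr).
\end{equation}
Here $L_x=L_x(t,x(t),y)$, $\|\pi_t\|$ is the total variation, and $C$ is uniform for $\tilde\nu$ supported in a fixed ball.
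\end{lemma}

\begin{proof}
Translate $\tilde\nu_t$ by the constant vector $k=-\Gamma(\alpha+1)(t_1-t_0)^{-\alpha}h(t_1)$. The resulting curve is admissible, and its state $x+h+I_+k$ is within $\eps_0$ of $x$. By Taylor's formula, the increment of $J$ equals the left side of (\ref{incr}) plus
\[
\int w\bigl[\ip q{v+k}+\ip m{I_+(v+k)}\bigr]dt,
\]
up to an error bounded by the modulus of the right side. By (\ref{q}) this integral equals $\ip\mu{I_+(v+k)(t_1)}=0$.
\end{proof}

Local statements near a point $\tau\in[t_0,t_1]$ will be proved under the condition
\[
\tau<t_1\quad\text{or}\quad\beta=\alpha. \tag{R}
\]
For $t,t'\in[t_0,t_1]$ we write $r=|t'-t|$ and $\rho=t_1-t$.

\begin{lemma}\label{qlemma}
Under {\rm(R)}, $x$ and $q$ are H\"older continuous of order $\alpha$ near $\tau$. For $t,t'$ near $\tau$ with $0<r\le\rho/4$,
\begin{equation}\label{dq}
q(t')-q(t)=-\int_\R[g(s-t')-g(s-t)]m(s)\,ds+O(r^{\alpha+\gamma}\rho^{-\gamma}).
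\end{equation}
\end{lemma}

\begin{proof}
By (R), the term with $\mu$ in (\ref{q}) is Lipschitz near $\tau$. Replacing $1/w(t')$ by $1/w(t)$ in the formula for $q(t')$ costs $O(r\rho^{\alpha-1})$ by (\ref{weight}), and $r\rho^{\alpha-1}\le r^{\alpha+\gamma}\rho^{-\gamma}$. It remains to estimate
\[
\int_{t_0}^{t_1}[g(s-t')-g(s-t)]\Bigl(\frac{w(s)}{w(t)}-1\Bigr)m(s)\,ds .
\]
The first factor vanishes for $s<t-\rho/2$. For $|s-t|\le\rho/2$ the second factor is $O(|s-t|^\gamma\rho^{-\gamma})$, and (\ref{kernel}) applies. For $s>t+\rho/2$ the first factor is $O(r\rho^{\alpha-2})$, and the modulus of the second has integral $O(\rho)$. This proves (\ref{dq}).

H\"older continuity follows from (\ref{kernel}) and (\ref{dq}). When $\tau=t_1$ and $r>\rho/4$, use $q(t)-q(t_1)=O(\rho^\alpha)$ instead of (\ref{dq}).
\end{proof}

Now let $L$ be two-phase. We call $t$ a \emph{tie} if $\Ct(t)$ has two points. Near each contact point, the equation $L_y(t,x,y)=q$ has a unique $C^1$ solution $y=Y(t,x,q)$. By upper semicontinuity of contact sets, the ties form a closed set. Off this set $\nu_t=\delta_{u(t)}$ with $u$ continuous.

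In a neighborhood $N\subset[t_0,t_1]$ of a tie $\tau$ there are two continuous branches $y_\pm(t)=Y_\pm(t,x(t),q(t))$ with $\Ct(t)\subset\{y_-(t),y_+(t)\}$. Put
\begin{gather*}
m_\pm(t)=L_x(t,x(t),y_\pm(t)),\qquad d=y_+-y_-,\qquad \ell=m_+-m_-,\qquad \kappa(t)=\ip{\ell(t)}{d(t)},\\
S(t)=G(t,y_+(t))-G(t,y_-(t)).
\end{gather*}
The ties in $N$ are the zeros of $S$, and a.e.\ in $N$
\begin{equation}\label{sigma}
\nu_t=(1-\sigma(t))\delta_{y_-(t)}+\sigma(t)\delta_{y_+(t)},\qquad \sigma=0\ \text{ where }S>0,\qquad \sigma=1\ \text{ where }S<0 .
\end{equation}
We extend $\sigma$ by zero outside $N$, with one exception. If $\tau=t_0$, then for $s<t_0$ we set
\[
\sigma(s)=\lambda:=-\ip{\ell(t_0)}{y_-(t_0)}/\kappa(t_0).
\]

\begin{lemma}\label{Slemma}
Let $\tau$ be a tie satisfying {\rm(R)}, with $\kappa(\tau)\ne0$. For $t,t'$ near $\tau$,
\begin{equation}\label{dS0}
S(t')-S(t)=\ip{\ell(t)}{x(t')-x(t)}-\ip{d(t)}{q(t')-q(t)}+O(r^{\alpha+\gamma}).
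\end{equation}
If also $0<r\le\rho/4$, then
\begin{equation}\label{dS}
S(t')-S(t)=\kappa(t)\int_\R[K(t'-s)-K(t-s)]\sigma(s)\,ds+O(r^{\alpha+\gamma}\rho^{-\gamma}).
\end{equation}
\end{lemma}

\begin{proof}
The function $L(t,x,Y_\pm)-\ip q{Y_\pm}$ of $(t,x,q)$ has the $C^1$ gradient $(L_t,L_x,-Y_\pm)$. Taylor's formula and Lemma \ref{qlemma} give (\ref{dS0}), with error $O(r+r^{2\alpha})$. Next,
\begin{align*}
\ip{\ell(t)}{u(s)}&=\ip{\ell(t)}{y_-(t)}+\kappa(t)\sigma(s)+O(|s-t|^\gamma\rho^{-\gamma})\quad\text{for a.e. }s\in\R,\\
\ip{d(t)}{m(s)}&=\ip{d(t)}{m_-(t)}+\kappa(t)\sigma(s)+O(|s-t|^\gamma\rho^{-\gamma})\quad\text{for a.e. }s>t_0 .
\end{align*}
For $s\in N$ these follow from (\ref{sigma}) and the H\"older continuity of $y_\pm$ and $m_\pm$. For $s<t_0=\tau$ the first follows from the choice of $\lambda$. For all other $s$, the ratio $|s-t|/\rho$ is bounded below.

In (\ref{dS0}), substitute (\ref{dq}) and $x(t')-x(t)=\int_\R[g(t'-s)-g(t-s)]u(s)\,ds$, and use the two expansions. By (\ref{kernel}), the terms independent of $s$ drop out and the errors are as stated. The two one-sided kernels add up to $K$.
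\end{proof}

\section{The third Weierstrass--Erdmann necessary condition}\label{sec4}

The first theorem does not require $L$ to be two-phase.

\begin{theorem}[The third Weierstrass--Erdmann condition]\label{third}
Let $x$ be an ordinary strong local minimizer, and let $u=\Dc x$ have one-sided limits $y_\pm=u(\tau\pm0)$ at $\tau\in(t_0,t_1)$. Then
\[
\ip{L_x(\tau,x(\tau),y_+)-L_x(\tau,x(\tau),y_-)}{y_+-y_-}\le0 .
\]
\end{theorem}

\begin{proof}
Denote the left side by $\kappa$, and let $t=\tau+r$ with $r\downarrow0$. The function $u-y_--(y_+-y_-)\one_{(\tau,\infty)}$ is bounded and tends to zero at $\tau$. Hence (\ref{kernel}), scaling and dominated convergence give
\[
x(t)-x(\tau)=\frac{y_+-y_-}{\Gamma(\alpha+1)}r^\alpha+o(r^\alpha).
\]
The kernel $g(s-t)-g(s-\tau)$ vanishes for $s<\tau$ and has integral zero, and $m(\tau+0)$ exists. Thus $q(t)-q(\tau)=o(r^\alpha)$ by (\ref{dq}).

By Lemma \ref{EL}, $u(t)\in\Ct(t)$ for a.e.\ $t$, and consequently $y_-\in\Ct(\tau)$. For such $t$,
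\[
0\ge[G(t,u(t))-G(t,y_-)]-[G(\tau,u(t))-G(\tau,y_-)]=\frac{\kappa\,r^\alpha}{\Gamma(\alpha+1)}+o(r^\alpha).\qedhere
\]
\end{proof}

\begin{remark}
For $\alpha=\beta=1$ the same comparison gives the known inequality
\[
L_t^+-L_t^-+\ip{L_x^+}{y_-}-\ip{L_x^-}{y_+}\le0,
\]
where $\pm$ marks one-sided values (see \cite{MO,Osm}). Adding $c\ip xy$ to $L$ leaves this inequality unchanged, but adds $c|y_+-y_-|^2$ to $\kappa$.
\end{remark}

A positive index also excludes irregular changes of phase, at which one-sided limits need not exist.

\begin{theorem}\label{positive}
Let $L$ be two-phase, and let $\tau\in(t_0,t_1)$ be a tie with $\kappa(\tau)>0$. Then $\sigma$ agrees a.e.\ near $\tau$ with a continuous function. In particular, if $\nu$ is ordinary, then $\sigma$ is constant near $\tau$.
\end{theorem}

\begin{proof}
We use the maximum principle for Riesz potentials: if $f$ is bounded with compact support, $M\ge0$, and $K*f\le M$ a.e.\ on $\{f>0\}$, then $K*f\le M$ everywhere. To see this, suppose the contrary and let $f_\eps$ be a mollification of $f$. The function $K*f$ is uniformly continuous and vanishes at infinity. For small $\eps$ it therefore exceeds $M$ on the $\eps$-neighborhood of a maximum point $t_\eps$ of $K*f_\eps$. Then $f_\eps(t_\eps)\le0$, which contradicts (\ref{inversion}).

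Take a smooth cutoff $\chi\ge0$ with small support that equals $1$ near $\tau$. For small $r>0$ put
\[
U=K*(\chi\sigma),\qquad f_r(t)=\chi(t)(\sigma(t+r)-\sigma(t)).
\]
Then $U(t+r)-U(t)=(K*f_r)(t)+O(r)$ uniformly on $\R$. On the support of $\chi$, (\ref{kernel}) and (\ref{dS}) give
\[
U(t+r)-U(t)=\frac{\chi(t)}{\kappa(t)}\bigl(S(t+r)-S(t)\bigr)+O(r^{\alpha+\gamma}).
\]
By (\ref{sigma}), $S(t+r)\le0\le S(t)$ a.e.\ on $\{f_r>0\}$. So $K*f_r\le Cr^{\alpha+\gamma}$ there, and hence everywhere. The same argument applies to $-f_r$.

Thus the bounded function $U$ is H\"older continuous of order $\alpha+\gamma$ on $\R$. By (\ref{inversion}), the mollifications of $\chi\sigma$ converge uniformly, which proves the theorem.
\end{proof}

\section{The number of corner points}\label{sec5}

In this section $L$ is two-phase. We first solve the problem that appears when a tie of negative index is magnified. The constant $\lambda$ records the effect of the initial point.

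\begin{lemma}\label{model}
Let $-\infty\le\omega\le0$ and $\Omega=(\omega,\infty)$. Let $\theta\in L^\infty(\R)$ equal a constant $\lambda$ on $(-\infty,\omega)$ and satisfy $0\le\theta\le1$ on $\Omega$. Put
\[
\phi(z)=\int_\R[K(z-\zeta)-K(\zeta)]\theta(\zeta)\,d\zeta,\qquad F(\eta)=\int\phi\eta\,dz+\frac12\iint K(z-\zeta)\eta(z)\eta(\zeta)\,dz\,d\zeta .
\]
Suppose that $F(\eta)\le0$ whenever $\eta$ has compact support in $\Omega$ and $0\le\theta+\eta\le1$ on $\Omega$. Then $\phi$ is strictly monotone.
\end{lemma}

\begin{proof}
The hypothesis is preserved under $(\theta,\phi,\lambda)\mapsto(1-\theta,-\phi,1-\lambda)$, so we may assume $\lambda>0$. The function $\phi$ is continuous. Small variations show that $\theta=1$ a.e.\ on $\Omega\cap\{\phi>0\}$ and $\theta=0$ a.e.\ on $\Omega\cap\{\phi<0\}$. The set $\Omega\cap\{\phi=0\}$ is null. Otherwise it would carry an allowed $\eta\ne0$ of one sign, and then $F(\eta)>0$.

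\emph{Moving a block.} Suppose that $z_1<z_2<z_3$ lie in $\Omega$, with $\phi(z_1)<0$, $\phi(z_2)>0$ and $\phi(z_3)<0$. The functions $\theta_1=\theta\one_{(z_1,z_3)}\ne0$ and $\theta_2=\theta-\theta_1$ are nonnegative, and their supports are at positive distance. For small $|\eps|$ the variation $\eta=\theta_1(\cdot-\eps)-\theta_1$ is allowed, and
\[
F(\eta)=\iint[K(z+\eps-\zeta)-K(z-\zeta)]\theta_1(z)\theta_2(\zeta)\,dz\,d\zeta .
\]
Since $K''>0$ off the origin, this is strictly convex in $\eps$ unless $\theta_2=0$. It has a maximum at $\eps=0$, so $\theta_2=0$. Then $\Omega=\R$ and $\theta$ has compact support. But now
\[
F\bigl(\theta(\cdot/R)-\theta\bigr)=A(R^{1+\alpha}-1)-B(R-1)
\]
with constants $A>0$ and $B$, and this has no maximum at $R=1$.

Hence no such triple exists. It follows that $\theta=0$ on a possibly empty interval $(a,b)\subset\Omega$, and $\theta=1$ on the rest of $\Omega$.

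\emph{Moving a jump.} Let $j_i$ be the jumps of the step function $\theta$, located at points $z_i\in\R$. Then $\phi'=\sum_ij_iK(\cdot-z_i)$. Moving a jump $z_i\in\Omega$ to $z_i+\eps$ gives
\[
F=-j_i\int_{z_i}^{z_i+\eps}\Bigl[\phi(z)-j_i\frac{\operatorname{sgn}(z-z_i)|z-z_i|^\alpha}{\Gamma(\alpha+1)}\Bigr]dz .
\]
The integrand is smooth near $z_i$. The second derivative at $\eps=0$ must be nonpositive, so
\[
j_i\sum_{l\ne i}j_lK(z_i-z_l)\ge0 .
\]
If $-\infty<a<b<\infty$, this condition at $b$ reads $(1-\lambda)K(b-\omega)\ge K(b-a)$, where $K(\infty)=0$. This is false, because $\lambda>0$ and $\omega\le a$. If $-\infty<\omega<a<b=\infty$, the condition at $a$ gives $\lambda\ge1$, so $\theta$ is nonincreasing. In all other cases $\theta$ has at most one jump.

Thus all the $j_i$ have the same sign. There is at least one jump, since $\phi\not\equiv0$. Therefore $\phi$ is strictly monotone.
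\end{proof}

\begin{lemma}\label{separation}
Let $\tau$ be a tie satisfying {\rm(R)}, with $\kappa(\tau)<0$. There is $c_0>0$ such that any two ties $a<b$ sufficiently near $\tau$ satisfy
\begin{equation}\label{sep}
b-a\ge c_0(t_1-a).
\end{equation}
In particular, $\tau$ is an isolated tie if $\tau<t_1$. If $t_0<\tau<t_1$, then $S$ changes sign at $\tau$.
\end{lemma}

\begin{proof}
Take ties $a_j\to\tau$ with $\rho_j=t_1-a_j>0$, and numbers $r_j>0$ with $r_j/\rho_j\to0$. Along a subsequence, $(t_0-a_j)/r_j\to\omega\in[-\infty,0]$, and $\sigma_j(z)=\sigma(a_j+r_jz)$ converges weakly-$*$ in $L^\infty(\R)$ to some $\theta$. This function has the form described in Lemma \ref{model}, whose notation we adopt. By (\ref{dS}),
\begin{equation}\label{blow}
r_j^{-\alpha}S(a_j+r_jz)\to\kappa(\tau)\phi(z)\quad\text{locally uniformly on }\Omega .
\end{equation}

Let $\eta$ be an allowed variation supported in a compact interval $Z\subset\Omega$. The functions $\eta_j=(\theta+\eta-\sigma_j)\one_Z$ converge weakly-$*$ to $\eta$. Apply Lemma \ref{increment} with
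\[
\pi_t=\eta_j\Bigl(\frac{t-a_j}{r_j}\Bigr)\bigl(\delta_{y_+(t)}-\delta_{y_-(t)}\bigr).
\]
By (\ref{blow}) and the compactness of convolution with $K$ on $L^2(Z)$, the left side of (\ref{incr}) is
\[
w(a_j)\,r_j^{1+\alpha}\bigl(\kappa(\tau)F(\eta)+o(1)\bigr).
\]
We have $h(t)=0$ for $t<a_j-Cr_j$, and $|h(t)|\le Cr_j(r_j+|t-a_j|)^{\alpha-1}$ for all $t$. Hence
\[
\int w|h|^2dt\le Cr_j^{1+\alpha+\gamma}\int_{a_j-Cr_j}^{t_1}w(t)|t-a_j|^{\alpha-\gamma-1}dt\le Cw(a_j)r_j^{1+\alpha+\gamma}.
\]
By (R), $\rho_j^{\alpha-1}\le Cw(a_j)$. So the other two terms on the right of (\ref{incr}) are at most
\[
Cw(a_j)r_j^2\rho_j^{\alpha-1}=Cw(a_j)r_j^{1+\alpha}(r_j/\rho_j)^{1-\alpha}.
\]
Therefore $F(\eta)\le0$, and $\phi$ is strictly monotone by Lemma \ref{model}.

If (\ref{sep}) failed, we could choose $a_j$ and $r_j$ so that $a_j+r_j$ is also a tie. Then $\phi(1)=0=\phi(0)$, a contradiction. For interior $\tau$, take $a_j=\tau$. Then $\Omega=\R$ and $\phi(-1)\phi(1)<0$, so $S$ changes sign at its isolated zero $\tau$.
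\end{proof}

Inequality (\ref{sep}) still permits corners that accumulate geometrically at $t_1$. At that point both the weight and the terminal constraint survive magnification, so a separate argument is needed.

\begin{lemma}\label{terminal}
If $\beta=\alpha$ and $t_1$ is a tie with $\kappa(t_1)<0$, then $t_1$ is an isolated tie.
\end{lemma}

\begin{proof}
Suppose not. By Lemma \ref{separation}, the ties just before $t_1$ form a sequence increasing to $t_1$, along which $\sigma$ jumps alternately up and down. Fix one of the two directions, and choose jumps of this direction at points $t_1-r_j$ with $r_j\to0$.

\emph{Step 1: the limit problem.} Use the variable $z>0$ defined by $t=t_1-r_jz^{1/\alpha}$, and write $\sigma_j(z)=\sigma(t)$. By (\ref{sep}), the ratios of consecutive jump points of $\sigma_j$ in any bounded range stay away from $1$. So along a subsequence, $\sigma_j$ converges a.e.\ to a function $\theta$ with values $0$ and $1$. The jumps of $\theta$ are locally finite in $(0,\infty)$ and are limits of jumps of $\sigma_j$. One of them is at $z=1$ and corresponds to the chosen direction.

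Put $e_j=r_j^\alpha/\Gamma(\alpha+1)$, and define a symmetric kernel by
\begin{equation}\label{Pker}
P(z,\zeta)=P(\zeta,z)=\bigl(1-(z/\zeta)^{1/\alpha}\bigr)^{\alpha-1}-1=\sum_{k\ge1}b_k(z/\zeta)^{k/\alpha},\qquad 0<z<\zeta .
\end{equation}
All $b_k$ are positive, and $P(z,\cdot)$ is integrable on $(0,\infty)$. In the new variable $w\,|dt|=\Gamma(\alpha)e_j\,dz$, and
\[
x(t)-x_1=e_j\Bigl(\int_z^\infty P(z,\zeta)u\,d\zeta-\int_0^zu\,d\zeta\Bigr),\qquad q(t)-q(t_1)=-e_j\int_0^z(1+P(z,\zeta))m\,d\zeta .
\]
Insert these in (\ref{dS0}), based at $t_1$. The two terms containing $\int_0^z\sigma_j\,d\zeta$ cancel. We obtain $S(t)/e_j\to\kappa(t_1)\phi(z)$ locally uniformly, where now
\[
\phi(z)=\int_0^\infty P(z,\zeta)\theta(\zeta)\,d\zeta+\Lambda z
\]
and, with $\kappa,\ell,d,y_-,m_-$ evaluated at $t_1$,
\[
\kappa\Lambda=\ip\ell{y_-}\Bigl(\int_1^\infty P(1,\zeta)\,d\zeta-1\Bigr)+\ip d{m_-}\Bigl(1+\int_0^1P(1,\zeta)\,d\zeta\Bigr).
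\]
The constant $\Lambda$ does not depend on the sequence $r_j$. The function $\phi$ vanishes at every jump of $\theta$.

Let $\eta$ be supported in a compact interval $Z\subset(0,\infty)$, with $0\le\theta+\eta\le1$ and $\int\eta\,dz=0$. As before, apply Lemma \ref{increment} with $\sigma_j$ replaced by $\theta+\eta$ on $Z$. Then $h=O(e_j)$, $h$ vanishes for $z>\max Z$, and $h(t_1)=o(e_j)$ because $\int\eta\,dz=0$. So the right side of (\ref{incr}) is $o(e_j^2)$. The left side is
\[
\Gamma(\alpha)e_j^2\kappa(t_1)\Bigl(\int\phi\eta\,dz+\frac12\iint(1+P(z,\zeta))\eta(z)\eta(\zeta)\,dz\,d\zeta+o(1)\Bigr).
\]
Consequently
\begin{equation}\label{Fterm}
\int\phi\eta\,dz+\frac12\iint P(z,\zeta)\eta(z)\eta(\zeta)\,dz\,d\zeta\le0 .
\end{equation}

\emph{Step 2: $\theta$ has only one jump.} Suppose that $a<b$ are consecutive jumps. Interchanging the labels $\pm$ for this step if necessary, assume that $\theta=1$ on $(a,b)$. Put
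\[
\psi(z)=\int_{\zeta\notin(a,b)}P(z,\zeta)\theta(\zeta)\,d\zeta,\qquad M(a',b')=\frac12\int_{a'}^{b'}\!\!\int_{a'}^{b'}P\,dz\,d\zeta+\frac\Lambda2(b'^2-a'^2).
\]
The function $M$ is homogeneous of degree two. It is smooth for $0<a'<b'$, and its mixed partial derivative is $M_{12}=-P$. By (\ref{Fterm}) with $\eta=\one_{(a+\eps,b+\eps)}-\one_{(a,b)}$, the function
\[
\Phi(\eps)=M(a+\eps,b+\eps)+\int_{a+\eps}^{b+\eps}\psi\,dz
\]
has a local maximum at zero.

The equalities $\phi(a)=\phi(b)=0$ say that $M_1=\psi(a)$ and $M_2=-\psi(b)$ at the point $(a,b)$. Euler's identity for $M_1$ and $M_2$ then gives
\[
aM_{11}=\psi(a)+bP(a,b),\qquad bM_{22}=-\psi(b)+aP(a,b).
\]
Hence
\[
\Phi''(0)=P(a,b)\frac{(b-a)^2}{ab}+\Bigl[\psi'(z)-\frac{\psi(z)}z\Bigr]_{z=a}^{z=b}.
\]
By (\ref{Pker}), near $[a,b]$ the function $\psi$ is a convergent series of powers $z^s$, $s=\pm k/\alpha$, with nonnegative coefficients. Each power contributes $(s-1)z^{s-1}$ to the bracket, and this function is nondecreasing. Thus $\Phi''(0)>0$, a contradiction.

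\emph{Step 3.} It follows that $\theta=\one_{(0,1)}$ for one direction and $\theta=\one_{(1,\infty)}$ for the other. In both cases $\phi(1)=0$, so
\[
\int_0^1P(1,\zeta)\,d\zeta=-\Lambda=\int_1^\infty P(1,\zeta)\,d\zeta=\int_0^1P(1,\zeta)\zeta^{-2}\,d\zeta .
\]
This is impossible, since $P>0$.
\end{proof}

\begin{theorem}\label{regularity}
Let $L$ be two-phase, and let every Maxwell pair have nonzero index. Let $x$ be an ordinary strong local minimizer, so that $\Dc x$ is only assumed bounded and measurable. Then:

1) $\Dc x$ is piecewise continuous on $[t_0,t']$ for every $t'<t_1$, and the corners of $x$ are exactly the interior ties of negative index;

2) $x\in PC^\alpha([t_0,t_1],\R^n)$ if $\beta=\alpha$, and also if $\beta\ne\alpha$ and $L(t_1,x_1,\cdot)$ has only one global minimum point.
\end{theorem}

\begin{proof}
The derivative is continuous near a point that is not a tie.

Near a tie of positive index, all ties have positive index. By Theorem \ref{positive} and (\ref{sigma}), $\sigma$ is locally constant on $N\cap(t_0,t_1)$ for a small interval $N$. Hence it is constant, and $u$ coincides on $N$ with one of the continuous branches $y_\pm$.

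A tie $\tau<t_1$ of negative index is isolated by Lemma \ref{separation}. So $u$ follows one branch on each side of $\tau$, and the two branches differ if $\tau$ is interior. Compactness now gives 1).

If $\beta=\alpha$, Lemma \ref{terminal} covers a negative tie at $t_1$. If $\beta\ne\alpha$, then $q(t_1)=0$, and the hypothesis says that $t_1$ is not a tie. This proves 2).
\end{proof}

\begin{example}\label{exsharp}
Let $n=1$ and $L=(y^2-1)^2+cxy$. The contact set is $\{-1,1\}$ if $q=cx$. Otherwise it is one point with $|y|>1$. So $L$ is two-phase, with $\kappa=4c$.

If $c=0$, every measurable $u$ with $|u|=1$ gives a minimizer for its own boundary values. For $\alpha=\beta=1$ this is true for every $c$, since $x\dot x$ is a total derivative. Thus neither $\kappa\ne0$ nor $\alpha<1$ can be dropped from Theorem \ref{regularity}.
\end{example}

\section{Existence of solutions for the nonconvex fractional problem}\label{sec6}

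The next three statements allow any number of phases.

\begin{lemma}\label{pure}
If every Maxwell pair has negative index, then every strong local minimizer is ordinary.
\end{lemma}

\begin{proof}
Otherwise the support of $dt\otimes\nu_t\otimes\nu_t$ contains a point $(\tau,y_-,y_+)$ with $t_0<\tau<t_1$ and $y_-\ne y_+$. By Lemma \ref{EL}, $y_\pm\in\Ct(\tau)$. Let $\kappa<0$ be the index of this pair.

For each small $\eps>0$ there are $\eta>0$ and a set $E\subset(\tau-\eps,\tau+\eps)$ of positive measure such that, for $t\in E$, both balls $B_\eps(y_\pm)$ have $\nu_t$-mass at least $\eta$. Let $\nu_t^\pm$ be the normalized restrictions of $\nu_t$ to these balls. Apply Lemma \ref{increment} with $\pi_t=\eta\one_E(t)(\nu_t^+-\nu_t^-)$, and put
\[
D=\int_E\int_EK(s-s')\,ds\,ds'>0 .
\]
The first integral in (\ref{incr}) is zero, because $G(t,\cdot)$ is constant on $\Ct(t)$. The second is $\frac12\eta^2D\,(w(\tau)\kappa+o(1))$ as $\eps\to0$.

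For $s'<s<t$ we have $g(t-s')\le C(s-s')^{\alpha+\gamma-1}(t-s)^{-\gamma}$. Expanding $(I_+\one_E)^2$ as a double integral gives
\[
\int w|h|^2dt\le C\eta^2\int_E\int_E|s-s'|^{\alpha+\gamma-1}ds\,ds'\le C\eta^2\eps^\gamma D .
\]
The other two error terms are at most $C\eta^2|E|^2\le C\eta^2\eps^{1-\alpha}D$. For small $\eps$ this contradicts (\ref{incr}).
\end{proof}

We now impose growth conditions: for some $p\ge2$, $0\le p_0<p$ and $c_1>0$,
\[
L(t,x,y)\ge c_1|y|^p-C(1+|x|^{p_0}),\qquad |L_x|+|L_y|\le C(1+|x|+|y|)^{p-1}. \tag{G}
\]
We also take $\beta\le\alpha$. For $\beta>\alpha$, Lemma \ref{EL} shows that even $L=|y|^2$ has no minimizer with a bounded derivative when $x_0\ne x_1$.

\begin{lemma}\label{relaxed}
If $0<\beta\le\alpha$ and {\rm(G)} holds, then $J$ attains its minimum over admissible generalized curves.
\end{lemma}

\begin{proof}
\emph{Existence in a larger class.} Consider all measurable families of probability measures with
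\[
\int w\int|y|^p\,d\nu_t\,dt<\infty,\qquad \int g(t_1-t)u(t)\,dt=x_1-x_0 .
\]
Write $L^p_w=L^p(w\,dt)$. The weight $w$ is bounded away from zero, and $g(t_1-t)\le Cw(t)$. Jensen's inequality and (\ref{weight}) give
\begin{equation}\label{Lp}
\int w|I_+u|^pdt\le C\int|u|^p\,I_-w\,dt\le C\int w|u|^pdt .
\end{equation}
So by (G), a minimizing sequence $\nu^j$ has bounded $p$-th moments.

We use two standard facts on Young measures \cite{Balder}. A sequence with bounded $p$-th moments has a narrowly convergent subsequence, whose means converge weakly in $L^p_w$. If also $x^j\to x$ in measure, then $\int w\int\Psi(t,x^j,y)\,d\nu^j_t\,dt$ is lower semicontinuous along it for every continuous $\Psi\ge0$.

Here $x^j\to x$ in $L^p$ by compactness of $I_+$. Together with (\ref{Lp}) this gives $\int w|x^j|^{p_0}dt\to\int w|x|^{p_0}dt$. The terminal condition passes to the limit. Taking $\Psi=L+C(1+|x|^{p_0})$, we obtain a minimizer $\nu$ in the larger class.

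\emph{Boundedness.} By (G) and dominated convergence, the proof of (\ref{q}) applies to $\nu$, with $E$ restricted to sets on which $u$ is bounded. Put $f=1+|x|^{p-1}+|q|\in L^1_w$. For $y\in\operatorname{supp}\nu_t$, the inequality $G(t,y)\le G(t,0)$ gives
\[
c_1|y|^p\le|q||y|+C(1+|x|)^p,
\]
and hence $|y|^{p-1}\le Cf(t)$. Therefore $|u|^{p-1}+|m|\le Cf$. Jensen's inequality and (\ref{q}) yield
\begin{equation}\label{f}
f\le C(1+|\mu|)+C\mathcal Af,\qquad (\mathcal Af)(t)=\frac1{w(t)}\int_{t_0}^{t_1}w(\max\{t,s\})K(t-s)f(s)\,ds .
\end{equation}

Let $\mathcal A_\eps$ be the part of $\mathcal A$ with $|t-s|<\eps$. Then $\mathcal A_\eps1\le C\eps^\alpha$. This follows from (\ref{weight}) if $t_1-t\le2\eps$, and from $w(s)\le2w(t)$ otherwise. By symmetry, $\mathcal A_\eps$ has norm at most $C\eps^\alpha$ on $L^1_w$ as well as on $L^\infty$. The operator $\mathcal A-\mathcal A_\eps$ maps $L^1_w$ into $L^\infty$.

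For small $\eps$ we thus have $f\le C'+\mathcal Bf$, where $C'$ is a constant and $\mathcal B$ is a positive operator of norm at most $1/2$ on both spaces. Iteration gives $f\le2C'+\mathcal B^kf$ for all $k$, so $f\le2C'$. Hence the measures $\nu_t$ are supported in one ball.
\end{proof}

\begin{theorem}\label{existence}
Let $0<\beta\le\alpha<1$, let {\rm(G)} hold, and let every Maxwell pair have negative index. Then for all $x_0,x_1\in\R^n$, problem {\rm(P)} has a solution among the functions $x=x_0+I_+u$ with $u\in L^\infty$. The minimum equals the infimum over $PC^\alpha$.
\end{theorem}

\begin{proof}
The minimizer of Lemma \ref{relaxed} is ordinary by Lemma \ref{pure}. The last assertion follows from the approximation at the end of Section \ref{sec2}.
\end{proof}

By the problem on a subinterval $[s_0,s_1]\subset[t_0,t_1]$ we mean (P) with $t_0,t_1$ replaced by $s_0,s_1$ everywhere, including the weight and the derivative.

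\begin{theorem}\label{criterion}
Let $0<\beta=\alpha<1$. Let $L$ be two-phase and satisfy {\rm(G)}, and let every Maxwell pair have nonzero index. Then {\rm(P)} has a solution in $PC^\alpha$ on every subinterval and for all boundary values if and only if every Maxwell pair has negative index.
\end{theorem}

\begin{proof}
\textbf{Sufficiency} follows from Theorems \ref{existence} and \ref{regularity}.

\textbf{Necessity.} Let $\Ct(\tau,\xi,q^*)=\{y_-,y_+\}$ have positive index, and put $\bar y=(y_-+y_+)/2$. On a subinterval of length $\eps$ containing $\tau$, prescribe the boundary values $\xi$ and $\xi+\bar y\,\eps^\alpha/\Gamma(\alpha+1)$. The terminal condition says that the $w$-weighted mean of $u$ is $\bar y$. Suppose that solutions in $PC^\alpha$ exist for a sequence $\eps\to0$. All bounds below are uniform in $\eps$.

Comparison with $u\equiv\bar y$, together with (G) and (\ref{Lp}), bounds the weighted means of $|u|^p$ and $|x|^p$. Hence it bounds those of $|q|$ and $|m|$. Averaging (\ref{q}) then bounds $\mu$. Since $\mathcal A1\le C\eps^\alpha$, inequality (\ref{f}) bounds $f$, $u$ and $m$ in $L^\infty$.

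So along a subsequence, $x\to\xi$ and $q\to q'$ uniformly, where $q'$ is a constant vector. By (\ref{q}), the distance from $u(t)$ to $\Ct'=\Ct(\tau,\xi,q')$ tends to zero uniformly. Therefore $\bar y$ lies in the convex hull of $\Ct'$.

Let $A'$ and $A^*$ be the supporting affine minorants of $L(\tau,\xi,\cdot)$ with slopes $q'$ and $q^*$. The affine function $A'-A^*$ is nonnegative on $\Ct'$, and hence at $\bar y$. It is nonpositive at $y_\pm$. So it vanishes at $y_\pm$, and $\Ct'=\{y_-,y_+\}$.

For small $\eps$, the piecewise continuous function $u$ thus takes its values in two small disjoint balls around $y_-$ and $y_+$. It visits both, since its mean is $\bar y$. At some corner it jumps from one ball to the other. There the scalar product in Theorem \ref{third} is positive by continuity, a contradiction.
\end{proof}

\begin{example}
Consider the fractional Bolza problem with a cross term:
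\[
\int_0^1(1-t)^{\alpha-1}\bigl[(u^2-1)^2+x^2+c\,xu\bigr]dt\to\min,\qquad u={}^cD^\alpha_{0+}x,\qquad x(0)=x(1)=0 .
\]
Condition (G) holds with $p=4$ and $p_0=2$. The contact sets are those of Example \ref{exsharp}, and $\kappa=4c$. An ordinary strong local minimizer has $|u|\ge1$ a.e., and $u$ has weighted mean zero. So $u$ cannot be continuous.

If $c<0$, a solution exists by Theorem \ref{criterion}, and it has a finite, nonzero number of corners. If $c>0$, Theorem \ref{regularity} shows that there is not even an ordinary strong local minimizer. If $c=0$, the infimum is zero, as the curve $\nu_t=\frac12(\delta_{-1}+\delta_1)$ shows, and no ordinary curve attains it.

Thus for $0<\alpha<1$ the problem is solvable exactly when $c<0$. For $\alpha=1$ the cross term integrates to zero, and the problem has no solution for any $c$.
\end{example}

\begin{example}
For $n\ge2$ let $L=(|y|^2-1)^2+|x|^2+c\ip xy$ with $c<0$. Some contact sets are whole spheres, so $L$ is not two-phase. But every Maxwell pair has index $c|y_+-y_-|^2<0$. Theorem \ref{existence} gives a minimizer with a bounded derivative for all boundary values and all $0<\beta\le\alpha<1$.
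\end{example}

\section{Conclusion}

The two classical corner conditions carry over to problem (P) unchanged, but for $0<\alpha<1$ they are joined by a third condition, $\kappa\le0$. For two-phase integrands, a minimizer cannot change phase at an interior tie of positive index, and it must break at an interior tie of negative index. When $\beta=\alpha$ and the index does not vanish, the number of corners is finite. Under (G), negativity of the index then characterizes solvability in $PC^\alpha$ on all subintervals.

Two cases are not settled here. We have not proved that the number of corners is finite when a contact set has three or more points. We have also not excluded accumulation of corners at $t_1$ when $\beta\ne\alpha$ and $L(t_1,x_1,\cdot)$ has two global minimum points.

\end{document}
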